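# Rank-Aware Stochastic Hard Thresholding for Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jointly sparse signal becomes easier to identify from multiple measurement vectors (MMV) as its rank grows. Yet the convergence theorem of Qin et al. for MMV Stochastic Iterative Hard Thresholding (MStoIHT) requires a restricted condition number below $4/3$ at every rank. The sharp Cai–Zhang condition for convex relaxation also ignores the rank. In this paper, we give a stochastic thresholding algorithm for the least squares MMV model that converges linearly under the Cai–Zhang condition with the sparsity $k$ replaced by a smaller effective sparsity. For every signal of rank $r<k$, the effective sparsity is at most $\min\{k,2(k-r)\}$. For large $k$ and fixed $r/k$, it is $k-r+o(k)$ when $r\le(1-2/\pi)k$, and at most $(1+2/\pi)(k-r)+o(k)$ otherwise. A reduction shows that the problem is never easier than single-vector recovery at sparsity $k-r+1$. The signal need not be random or in general position.

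## 1. Introduction

Many imaging and array processing tasks call for the reconstruction of several signals with a common support. If the signals are the columns of $X\in\mathbb R^{n\times L}$, the MMV model is

$$\min_X\ F(X)=\frac1M\sum_{i=1}^Mf_i(X)\quad\text{subject to $X$ having at most $k$ nonzero rows.}\tag{1}$$

Qin et al. [21] extended the stochastic greedy methods of Nguyen, Needell and Woolf [18] to (1). For a feasible $X^*$ and $\kappa<1$, their theorem for MStoIHT gives

$$E\|X^t-X^*\|_F\le\kappa^t\|X^0-X^*\|_F+\frac{\sigma}{1-\kappa}.\tag{2}$$

With exact projections and step size $\gamma$, the contraction coefficient is

$$\kappa=2\sqrt{1-\gamma(2-\gamma\alpha_{3k})\rho^-_{3k}}.\tag{3}$$

Here $\rho^-_{3k}$ is the restricted strong convexity constant of $F$, and $\alpha_{3k}$ is the largest weighted restricted smoothness constant of the components. Thus $\kappa<1$ forces $\alpha_{3k}/\rho^-_{3k}<4/3$, even if $X^*$ has rank $k$.

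Other guarantees allow a larger restricted condition number $\chi$. Hard thresholding converges when it keeps $O(\chi^2k)$ entries [10, 22]. Adaptive regularization lowers this to $O(\chi k)$ [1], and the exponent of $\chi$ is conditionally optimal for approximating the best sparse objective value [15]. For $\ell_1$ minimization, Cai and Zhang [3] proved the sharp restricted isometry condition $\delta_{\tau k}<\sqrt{(\tau-1)/\tau}$, $\tau\ge4/3$; see [25] for the Lasso. At order $k+s$, this condition reads

$$\frac{(\chi-1)^2}{4\chi}\,k<s.\tag{4}$$

None of these results uses the rank. In fact, $\ell_{2,1}$ minimization is rank blind in the worst case [5].

Subspace methods do use it. MUSIC solves the full rank case [8]. The guarantees for its rank-defective extensions [13, 14] and for signal space matching pursuit [12] assume that the nonzero rows are in general position. For example, [12] then requires $\delta_{k+1}<\sqrt r/(\sqrt{k+r/4}+\sqrt{r/4})$, a bound that stays below $0.62$. Such results use a lower order than ours and are not implied by them. Further gains are known for random coefficients [6], and for a nonconvex regularizer at full rank [19].

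In this paper, we show that for least squares with a common sensing matrix, the factor $k$ in (4) can be lowered at every positive relative rank. We do so with a stochastic algorithm that satisfies (2) after a preliminary stage that succeeds with high probability. Theorem 5.8 replaces $k$ by $\min\{k,2(k-r)\}$ for $r<k$, and asymptotically by $\varphi(r/k)\,k$, where

$$\varphi(\varrho)=\max\Big\{1-\varrho,\ \min\Big\{\frac2\pi,\ \Big(1+\frac2\pi\Big)(1-\varrho)\Big\}\Big\}.\tag{5}$$

The smoothness of the individual components affects the number of samples, but no longer decides whether the method converges. At the order $3k$ used in [21], and for large $k$, the following values of $\chi$ are allowed.

| $r/k$ | any | $1/3$ | $1/2$ | $3/4$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|---|
| MStoIHT [21] | 1.3 | 1.3 | 1.3 | 1.3 | 1.3 | 1.3 |
| Condition (4) | 9.8 | 9.8 | 9.8 | 9.8 | 9.8 | 9.8 |
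| This paper | 9.8 | 13.9 | 14.4 | 21.5 | 50.8 | 490 |

To our knowledge, no earlier polynomial-time method, stochastic or deterministic, improves on (4) for all signals of a given small relative rank.

The method first finds a set of rows and then *protects* them from thresholding. In the algorithm names, P stands for protected, B for batched, and R for rank aware.

**Organization.** Section 2 fixes the notation and credits the tools we use. Section 3 presents the procedures that find and protect rows, and Section 4 gives the batched iteration. Section 5 contains the convergence analysis. Section 6 treats distributed compressive sensing and the limit on the gain from rank. Section 7 concludes.

## 2. Preliminaries

### 2.1. Row Sparsity

Sparsity refers to the standard basis, $n\ge3$, and logarithms are natural. We write $X_j$ for the $j$-th row of $X$, and $X_\Omega$ for $X$ with the rows outside $\Omega$ set to zero. Let $\|X\|_{2,\nu}=(\sum_j\|X_j\|_2^\nu)^{1/\nu}$, and let $\|X\|_2$ be the spectral norm. The map $\operatorname{sgn}$ scales each nonzero row to unit length and leaves zero rows unchanged.

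Fix a feasible $X^*$, a set $S$ of $k$ indices containing its nonzero rows, and an integer $s\ge1$. Let $\Sigma$ be the set of matrices, of the width under discussion, with at most $s$ nonzero rows outside $S$. Put

$$\|R\|_\Sigma=\max\{\|R_\Omega\|_F:\ |\Omega\setminus S|\le s\}.$$

### 2.2. Functions on a Matrix Space

Indices $i$ are drawn independently with probabilities $p(i)>0$. We write $g_i=\nabla f_i/(Mp(i))$, so that $Eg_i=\nabla F$.

**Assumption 1.** Each $f_i$ is convex and twice continuously differentiable. There are constants $0<\mu\le\ell\le\alpha$ such that, for all $X$, all $H\in\Sigma$ and all $i$,

$$\mu\|H\|_F^2\le\langle\nabla^2F(X)H,H\rangle\le\ell\|H\|_F^2,\qquad\langle\nabla^2f_i(X)H,H\rangle\le\alpha Mp(i)\|H\|_F^2.$$

For quadratic losses, the hypotheses of [21] imply Assumption 1 with $s=2k$, $\mu=\rho^-_{3k}$ and $\alpha=\alpha_{3k}$. For other losses, Assumption 1 asks for more, since the base point $X$ need not be sparse.

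Set

$$\chi=\frac\ell\mu,\qquad\omega=\max\Big\{1,\frac{(\chi-1)^2}{4\chi}\Big\}.$$

Our algorithms use these constants, a number $\theta\in(0,1)$, the margin $\Delta=1-\theta$, and an integer $q\ge1$ such that

$$\omega q\le\theta^2s.\tag{6}$$

In particular $q<s$. We call $q$ the *effective sparsity*. The aim is to take $q$ as small as possible.

### 2.3. Related Work

We use Nesterov's dual averaging [17]. Given a closed convex set $\mathcal C\ni0$, a function $\psi$, a step $\gamma$ and successive directions $G_l$, it generates

$$D_l=\operatorname*{argmin}_{D\in\mathcal C}\{\gamma\langle G_1+\dots+G_{l-1},D\rangle+\psi(D)\}.\tag{7}$$

We treat these strongly convex minimizations as exact. For $\Lambda\subseteq[n]$ and $\nu=1+1/\log n$, define

$$\|H\|_\Lambda^2=\|H\|_F^2+\frac{\|H_{\Lambda^c}\|_{2,1}^2}{q},\qquad\psi_\Lambda(H)=\frac12\|H\|_F^2+\frac{4\log n}{q}\|H_{\Lambda^c}\|_{2,\nu}^2.$$

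The following standard facts are proved in the Appendix.

**Lemma 2.1.** *The function $\psi_\Lambda$ is $1$-strongly convex with respect to $\|\cdot\|_\Lambda$. If $\psi\ge0=\psi(0)$ is $1$-strongly convex with respect to a norm with dual $\|\cdot\|_*$, then (7) satisfies*

$$\sum_{l=1}^b\Big(\langle G_l,D_l-D\rangle-\frac\gamma2\|G_l\|_*^2\Big)\le\frac{\psi(D)}\gamma\qquad\text{for all }D\in\mathcal C.\tag{8}$$

Several other ingredients are borrowed.

- Restarted mirror descent with sparsification or an $\ell_1$ penalty appears in [9, 11].
- Leaving known indices unpenalized is the idea of [23]. Tying a regularization parameter to the tail of the iterate goes back to [4].
- The decomposition behind Lemma 5.1 is that of Cai and Zhang [3].
- Whitening the data is standard in subspace methods [5, 14]. Our screening test combines MUSIC, the rank criterion of [24], and self-representation as in sparse subspace clustering [7].
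- The constant $2/\pi$ arises by Gaussian averaging, as in the little Grothendieck inequality [20].

The new steps are Propositions 5.5 and 5.7, which turn rank alone into protected rows.

## 3. Proposed Stochastic Algorithms

The procedures that find rows apply to the least squares model

$$Y=AX^*+N,\qquad f_i(X)=\frac M2\|Y_i-A_iX\|_F^2,\tag{9}$$

where the subscript $i$ on a data matrix denotes its $i$-th block of rows. Up to scaling, this is the model of [21, Section 6].

Choose $1\le r\le k$ such that the $r$-th singular value $\varsigma_r$ of $Y$ is positive, and put $d=k-r$. Let the columns of $U$ be the first $r$ left singular vectors of $Y$, multiplied by $\sqrt\mu$. Then $U=YW$ with $\|W\|_2=\sqrt\mu/\varsigma_r$. Computing $U$ does not involve $A$.

The first procedure tests whether column $j$ of $A$ can be predicted from $U$ and a short combination of the other columns. Define

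$$\mathcal R_{j,i}(z,c)=\frac{\|A_i(e_j+z)-U_ic\|_2^2}{p(i)},$$

$$\mathcal C_j=\{(z,c)\in\mathbb R^n\times\mathbb R^r:\ z_j=0,\ \|z\|_1\le\sqrt{q-1},\ \|c\|_2\le2\sqrt\chi\}.$$

**Algorithm 1 (Screening).** *Input:* $q,T_1$.

1. Draw $i_1,\dots,i_{T_1}$.
2. For each $j$, run (7) on $\mathcal C_j$ with $\psi(z,c)=\psi_\emptyset(z)+\frac12\|c\|_2^2$, step $1/(10\alpha)$, and $G_l=\nabla\mathcal R_{j,i_l}(D_l)$. Record $\mathcal L_j=\sum_l\mathcal R_{j,i_l}(D_l)$.
3. Output $\Lambda=\{j:\mathcal L_j\le T_1\mu\Delta^2/3\}$.

The second procedure roughly solves the problem with the whitened data $U$ and keeps the $r$ largest rows. Its second step is the confidence boosting device of [16].

**Algorithm 2 (Selection).** *Input:* $\Lambda,q,\lambda,T_2,K$.

1. Run $T_2$ steps of (7) on $\mathbb R^{n\times r}$ with $\psi_\Lambda$, step $1/(10\alpha)$, fresh indices $i_l$, and
$$G_l=\frac{A_{i_l}^T(A_{i_l}D_l-U_{i_l})}{p(i_l)}+\frac{\mu\lambda}{\sqrt q}\operatorname{sgn}\big((D_l)_{\Lambda^c}\big).$$
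Average the iterates. Repeat independently to obtain $K$ averages.
2. Among the Frobenius balls centered at an average and containing more than $K/2$ averages, take a smallest one. Call its center $\widehat\Theta$.
3. Output the set $\Lambda'$ of indices of the $r$ largest rows of $\widehat\Theta$.

The simplest use of a protected set changes only the Identify step of MStoIHT.

**Algorithm 3 (PMStoIHT).** *Input:* $\Lambda,k,\gamma$. Set $X^0=0$. For $t=0,1,\dots$:

1. *Proxy:* draw $i_t$ and set $B^t=X^t-\gamma g_{i_t}(X^t)$.
2. *Identify:* let $\Gamma^t$ consist of $\Lambda$ and the indices of the $k$ largest rows of $B^t$ outside $\Lambda$ (all of them if there are fewer).
3. *Estimate:* set $X^{t+1}=(B^t)_{\Gamma^t}$.

## 4. A Batched Proxy Step

To reach condition (6), we compute each proxy from a batch of $b$ samples, used one at a time. Define the tail

$$w(X)=\frac1{\sqrt q}\min_{|J|\le q}\|X_{(\Lambda\cup J)^c}\|_{2,1}.$$

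**Algorithm 4 (PBMStoIHT).** *Input:* $\Lambda,q,\gamma,b$. Set $X^0=0$. For $t=0,1,\dots$:

1. *Proxy:* run $b$ steps of (7) on $\mathbb R^{n\times L}$ with $\psi_\Lambda$, step $\gamma$, fresh indices $i_l$, and
$$G_l=g_{i_l}(Z_l)+\frac{\mu\Delta\,w(Z_l)}{\sqrt q}\operatorname{sgn}\big((Z_l)_{\Lambda^c}\big),\qquad Z_l=X^t+D_l.$$
Set $B^t=\frac1b\sum_lZ_l$.
2. *Identify:* let $\Gamma^t$ consist of $\Lambda$ and the indices of the $q$ largest rows of $B^t$ outside $\Lambda$.
3. *Estimate:* set $X^{t+1}=(B^t)_{\Gamma^t}$.

If a feasible output is needed, one keeps the $k$ largest rows of the last iterate. This at most doubles the error.

## 5. Convergence Analysis

In this section, we first analyze the iterations for a given protected set, and then the procedures that produce it. Except in Theorem 5.2, Assumption 1 and (6) are in force. The following lemma is proved in the Appendix.

**Lemma 5.1.** *Let $\Omega\supseteq S$ with $s'=s-|\Omega\setminus S|\ge1$. Let $H$ be any matrix and $v=\|H_{\Omega^c}\|_{2,1}/\sqrt{s'}$. There is a set $\Omega_0\supseteq\Omega$ with the following properties.*

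*(i) If a seminorm $\Phi$ is at most $\|\cdot\|_F$ on $\Sigma$, then $\Phi(H)^2\le\|H_{\Omega_0}\|_F^2+v^2$.*

*(ii) If $Q$ is a positive semidefinite operator whose quadratic form lies between $\mu\|\cdot\|_F^2$ and $\ell\|\cdot\|_F^2$ on $\Sigma$, then*

$$\|H_{\Omega_0}\|_F\le\sqrt{\langle QH,H\rangle/\mu}+\sqrt\omega\,v.$$

For such $Q$ we write

$$a=\sqrt{\langle QH,H\rangle/\mu},\qquad u=\|H_{S^c}\|_{2,1}/\sqrt q.$$

Taking $\Omega=S$ and using (6) gives

$$\|H_S\|_F\le a+\theta u,\qquad\|H\|_F^2\le(a+u)^2+u^2.\tag{10}$$

For $\Phi$ as in (i) and any $\Lambda\subseteq S$, it also gives

$$\Phi(H)\le\|H\|_\Lambda.\tag{11}$$

### 5.1. PMStoIHT

Here we use the hypotheses of [21]. The $f_i$ are convex and differentiable. On the matrices supported in any fixed set of at most $3k$ rows, $F$ is $\rho^-_{3k}$-strongly convex and each $g_i$ is $\alpha_{3k}$-Lipschitz.

**Theorem 5.2 (PMStoIHT).** *Let $\Lambda\subseteq S$, $|S\setminus\Lambda|\le q\le k$ and $0<\gamma<2/\alpha_{3k}$. Put*

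$$\kappa=\Big(1+\sqrt{q/k}\Big)\sqrt{1-\gamma(2-\gamma\alpha_{3k})\rho^-_{3k}},\qquad\sigma=\Big(1+\sqrt{q/k}\Big)\gamma\,E\max_{|\Omega|\le3k}\|g_i(X^*)_\Omega\|_F.$$

*If $\kappa<1$, then Algorithm 3 satisfies (2).*

*Proof.* We combine the argument of [18] with a counting step as in [10, 22]. Let $\Omega=S\cup\Gamma^{t-1}\cup\Gamma^t$, with $\Gamma^{-1}=\Lambda$. Then $|\Omega|\le3k$.

Let $m=|S\setminus\Gamma^t|\le q$. The set $\Gamma^t\setminus S$ has at least $k-q+m$ elements if $m>0$. Each of these rows of $B^t$ is at least as long as each discarded row. Since $m/(k-q+m)\le q/k$,

$$\|(B^t)_{S\setminus\Gamma^t}\|_F\le\sqrt{q/k}\,\|(B^t-X^*)_\Omega\|_F.$$

Hence $\|X^{t+1}-X^*\|_F\le(1+\sqrt{q/k})\|(B^t-X^*)_\Omega\|_F$.

Put $H=X^t-X^*$ and $G=g_{i_t}(X^t)-g_{i_t}(X^*)$. Then $(B^t-X^*)_\Omega=H-\gamma G_\Omega-\gamma g_{i_t}(X^*)_\Omega$. Co-coercivity on the matrices supported in $\Omega$ gives $\|G_\Omega\|_F^2\le\alpha_{3k}\langle G,H\rangle$, so

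$$\|H-\gamma G_\Omega\|_F^2\le\|H\|_F^2-\gamma(2-\gamma\alpha_{3k})\langle G,H\rangle.$$

Given $X^t$, we have $E\langle G,H\rangle\ge\rho^-_{3k}\|H\|_F^2$. Jensen's inequality yields $E\|X^{t+1}-X^*\|_F\le\kappa\|H\|_F+\sigma$, and (2) follows by iteration. ∎

**Remark.** For $\Lambda=\emptyset$ and $q=k$, this is (3). For $k/2\le r<k$, Proposition 5.5 supplies a protected set with $q=2(k-r)$. The factor $2$ in (3) then becomes $1+\sqrt{2(1-r/k)}$.

### 5.2. PBMStoIHT

Let $\sigma_0=\|\nabla F(X^*)\|_\Sigma$, $\sigma_1^2=E\|g_i(X^*)\|_\Sigma^2$ and $\beta=\Delta^3\mu/64$. The next theorem does not use the cardinality of $S$.

**Theorem 5.3 (PBMStoIHT).** *Let $\Lambda\subseteq S$, $|S\setminus\Lambda|\le q$ and $0<\gamma\le1/(6\alpha)$. Put*

$$\kappa=\sqrt{\frac{68\log n}{\beta\gamma b}},\qquad\sigma=\frac{2\sigma_0}\beta+2\sigma_1\sqrt{\frac{3\gamma}\beta}.\tag{12}$$

*If $b$ is large enough that $\kappa<1$, then Algorithm 4 satisfies (2).*

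*Proof.* Fix an inner point $Z$. Write $H=Z-X^*$ and $w=w(Z)$, and let $G$ be the random direction at $Z$. Define

$$Q_i=\frac1{Mp(i)}\int_0^1\nabla^2f_i(X^*+xH)\,dx,\qquad Q=EQ_i.$$

Then $g_i(Z)=g_i(X^*)+Q_iH$, and $Q$ satisfies the hypothesis of Lemma 5.1(ii). Taking $J=S\setminus\Lambda$ in the definition of $w$ shows that $w\le u$. Put $\mathcal E=a^2+\Delta^2wu$.

*Step 1: $\mathcal E$ controls the error.* Let $J$ attain the minimum defining $w$. Apply Lemma 5.1(ii) with $\Omega=S\cup J$. Here $s'\ge s-q\ge(1-\theta^2)s\ge\Delta^2s$ and $\|H_{\Omega^c}\|_{2,1}\le\sqrt q\,w$. Thus $\|H_\Omega\|_F\le a+\theta w/\Delta$, and

$$u\le w+\|H_{J\setminus S}\|_{2,1}/\sqrt q\le w+\|H_\Omega\|_F\le a+w/\Delta.$$

Multiplying by $u$ and using $2au\le a^2+u^2$ gives $u^2\le a^2+2wu/\Delta$. By (10), we also have $\|H_{\Lambda^c}\|_{2,1}/\sqrt q\le u+\|H_S\|_F\le a+2u$. Therefore

$$\|H\|_\Lambda^2\le(a+u)^2+u^2+(a+2u)^2\le8(a^2+u^2)\le16\,\mathcal E/\Delta^3.\tag{13}$$

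*Step 2: the mean direction.* Since $Z=H$ outside $S$, (10) gives

$$\langle\operatorname{sgn}(Z_{\Lambda^c}),H\rangle\ge\sqrt q\,(u-\|H_S\|_F)\ge\sqrt q\,(\Delta u-a).$$

By (11), the norm dual to $\|\cdot\|_\Lambda$ satisfies $\|R\|_*\le\|R\|_\Sigma$. Also $\Delta wa\le\mathcal E/2$, because $w\le u$. Hence

$$\langle EG,H\rangle\ge\mu(\mathcal E-\Delta wa)-\sigma_0\|H\|_\Lambda\ge\frac\mu2\mathcal E-\sigma_0\|H\|_\Lambda.$$

*Step 3: the second moment.* By (11), $\langle Q_iV,V\rangle\le\alpha\|V\|_\Lambda^2$ for all $V$. The Cauchy–Schwarz inequality for $Q_i$ then gives $\|Q_iH\|_*^2\le\alpha\langle Q_iH,H\rangle$. The penalty term in $G$ has dual norm at most $\mu\Delta w$. Thus

$$E\|G\|_*^2\le3(\alpha\mu a^2+\mu^2\Delta^2w^2+\sigma_1^2)\le3\alpha\mu\,\mathcal E+3\sigma_1^2.$$

*Step 4: contraction.* The three steps and $\gamma\le1/(6\alpha)$ give

$$E\Big[\langle G,H\rangle-\frac\gamma2\|G\|_*^2\Big]\ge\beta\|H\|_\Lambda^2-\sigma_0\|H\|_\Lambda-\frac32\gamma\sigma_1^2\ge\frac\beta2\|H\|_F^2-\frac{\sigma_0^2}{2\beta}-\frac32\gamma\sigma_1^2.$$

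Apply (8) with $D=X^*-X^t$. This matrix has at most $2q$ nonzero rows outside $\Lambda$, so $2\psi_\Lambda(D)\le17\log n\,\|D\|_F^2$. By convexity, conditionally on $X^t$,

$$E\|B^t-X^*\|_F^2\le\frac{17\log n}{\beta\gamma b}\|X^t-X^*\|_F^2+\frac{\sigma_0^2}{\beta^2}+\frac{3\gamma\sigma_1^2}\beta.$$

Finally, $X^{t+1}$ is nearest to $B^t$ among the matrices with at most $q$ nonzero rows outside $\Lambda$, and $X^*$ is such a matrix. Hence $\|X^{t+1}-X^*\|_F\le2\|B^t-X^*\|_F$. Taking square roots and iterating proves (2). ∎

### 5.3. Screening

From now on we work with (9), so $Q=A^TA$. We assume that the relative noise level satisfies

$$\varepsilon:=\frac1{\varsigma_r}\max\Big\{\|N\|_2,\ \max_i\sqrt{\frac{\mu}{\alpha p(i)}}\,\|N_i\|_2\Big\}\le\frac{\Delta}{20\sqrt\chi}.\tag{14}$$

Without noise, this holds for every $r\le\operatorname{rank}X^*$.

Write $U=A\Theta+\Xi$, where $\Theta=X^*W$ and $\Xi=NW$. For $c\in\mathbb R^r$,

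$$\|\Xi c\|_2\le\varepsilon\sqrt\mu\,\|c\|_2,\qquad\|\Xi_ic\|_2\le\varepsilon\sqrt{\alpha p(i)}\,\|c\|_2.\tag{15}$$

Since $\|Uc\|_2=\sqrt\mu\|c\|_2$ and $\Theta c$ is supported in $S$, Assumption 1 yields

$$0.95\,\|c\|_2/\sqrt\chi\le\|\Theta c\|_2\le1.05\,\|c\|_2.\tag{16}$$

Call $j\in S$ *good* if the range of $\Theta$ contains a vector $e_j+z$ with $z_j=0$, $\|z\|_2\le1$ and $\|z\|_1\le\sqrt{q-1}$.

**Lemma 5.4.** *If $q\ge2d$, fewer than $q$ indices of $S$ fail to be good. If $q\ge1+(1+2/\pi)d$, fewer than $\pi q/2$ fail to be good.*

*Proof.* Put $m=q$ in the first case and $m=\lceil\pi q/2\rceil$ in the second. In the second case $m\ge(1+\pi/2)d$, so $m/(m-d)\le1+2/\pi$. In both cases,

$$\frac d{m-d}\le1,\qquad\frac{(m-1)d}{m-d}\le q-1.$$

It suffices to find a good index in every $J\subseteq S$ of size $m$. By (16), the range of $\Theta$ has codimension $d$ in $\mathbb R^S$. Its intersection with $\mathbb R^J$ therefore has dimension at least $m-d$.

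Let $P$ be the orthogonal projector onto this intersection. Taking its trace shows that $P_{jj}\ge(m-d)/m$ for some $j\in J$. Write $Pe_j/P_{jj}=e_j+z$. Then $z_j=0$ and $\|z\|_2^2=1/P_{jj}-1\le d/(m-d)$. Since $z$ has at most $m-1$ nonzero entries, $j$ is good. ∎

**Proposition 5.5.** *Let $\zeta\in(0,1)$ and*

$$T_1\ge\frac{300\,\alpha}{\mu\Delta^2}\Big(\chi+\log\frac n\zeta\Big).$$

*With probability at least $1-\zeta$, the output of Algorithm 1 is contained in $S$ and contains every good index.*

*Proof.* We show that each good index is rejected, and each index outside $S$ is accepted, with probability at most $\zeta/n$. Note that $\varepsilon\|c\|_2\le\Delta/10$ on $\mathcal C_j$.

*Good indices.* Use the norm $(\|z\|_\emptyset^2+\|c\|_2^2)^{1/2}$. By (11), (15) and (16),

$$\|A_iz-U_ic\|_2\le\sqrt{\alpha p(i)}\,\big(\|z\|_\emptyset+1.1\|c\|_2\big).$$

Hence $\|\nabla\mathcal R_{j,i}\|_*^2\le10\alpha\,\mathcal R_{j,i}$. Convexity and (8) give, for every $D\in\mathcal C_j$,

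$$\mathcal L_j\le2\sum_l\mathcal R_{j,i_l}(D)+20\alpha\,\psi(D).$$

For a good $j$, take $D=(z,c)$ with $e_j+z=\Theta c$. By (16), $D\in\mathcal C_j$ and $\psi(D)\le4(\chi+\log n)$.

The residual of block $i$ at $D$ is $-\Xi_ic$. So the variables $y_l=100\,\mathcal R_{j,i_l}(D)/(\alpha\Delta^2)$ are independent, lie in $[0,1]$, and have mean at most $\mu/\alpha$. From $Ee^{y_l}\le e^{(e-1)\mu/\alpha}$ and Markov's inequality,

$$\Pr\Big(\sum_ly_l>2T_1\mu/\alpha\Big)\le e^{-T_1\mu/(4\alpha)}\le\zeta/n.$$

Outside this event, $\mathcal L_j\le0.04\,T_1\mu\Delta^2+80\alpha(\chi+\log n)<T_1\mu\Delta^2/3$.

*Indices outside $S$.* Let $j\notin S$ and $(z,c)\in\mathcal C_j$. Put $h=e_j+z-\Theta c$ and $a=\|Ah\|_2/\sqrt\mu$. Apply Lemma 5.1 to $h$ with $\Omega=S\cup\{j\}$. Since $\omega(q-1)\le\theta^2(s-1)$, we have $v\le\sqrt\omega\,v\le\theta$.

As $h_j=1$, part (ii) gives $1\le\|h_{\Omega_0}\|_2\le a+\theta$. Thus $a\ge\Delta$, and so $a+\theta\le a/\Delta$. Part (i) now gives $\|A_ih\|_2^2/p(i)\le2\alpha a^2/\Delta^2$. The residual of block $i$ is $A_ih-\Xi_ic$, so (15) yields

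$$\mathcal R_{j,i}(z,c)\le1.52^2\,\frac{\alpha a^2}{\Delta^2},\qquad E\,\mathcal R_{j,i}(z,c)\ge0.81\mu a^2\ge0.81\mu\Delta^2.$$

Let $x_l$ be $\mathcal R_{j,i_l}(D_l)$ divided by its conditional mean given the earlier samples. Then $x_l$ has conditional mean $1$ and lies in $[0,B]$, where $B=3\alpha/(\mu\Delta^2)$. By convexity, the conditional mean of $e^{-x_l/B}$ is at most $e^{-(1-1/e)/B}$. Consequently

$$\Pr\Big(\sum_lx_l\le T_1/2\Big)\le e^{-T_1/(8B)}\le\zeta/n.$$

Outside this event, $\mathcal L_j>0.4\,T_1\mu\Delta^2$, and $j$ is rejected. ∎

### 5.4. Selection

Step 2 in the proof of Theorem 5.3 allows $q$ unprotected rows. The next lemma allows $\pi q/2$ of them when the target is whitened, at the price of an additive error that does not grow with $k$ or $r$.

**Lemma 5.6.** *Let $\Lambda\subseteq S$ with $|S\setminus\Lambda|\le\pi q/2$. For every $Z\in\mathbb R^{n\times r}$ and $H=Z-\Theta$,*

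$$\frac1{\sqrt q}\langle\operatorname{sgn}(Z_{\Lambda^c}),H\rangle\ge\frac\Delta2u-2a-\frac1{\sqrt\Delta}.$$

*Proof.* Let $\eta=(\Delta q)^{-1/2}$. Define $R_j=\Theta_j/\max\{\|\Theta_j\|_2,\eta\}$ for $j\in S\setminus\Lambda$, and $R_j=0$ otherwise. Then $\|R\|_F^2\le\pi q/2$, and $\|R\|_2\le1.05/\eta$ by (16). Hence

$$\frac2\pi\big(\|R\|_F^2+\|R\|_2^2\big)\le(1+\Delta)q.\tag{17}$$

For $j\in S\setminus\Lambda$, we have $\|R_j\|_2\le1$ and $\langle R_j,\Theta_j\rangle\ge\|\Theta_j\|_2-\eta/4$. Thus

$$\langle\operatorname{sgn}Z_j,H_j\rangle\ge\|Z_j\|_2-\|\Theta_j\|_2\ge\langle R_j,H_j\rangle-\eta/4.$$

Summing, and using $Z=H$ outside $S$, we get

$$\langle\operatorname{sgn}(Z_{\Lambda^c}),H\rangle\ge\sqrt q\,u-|\langle R,H\rangle|-\sqrt{q/\Delta}.\tag{18}$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^r$, so that $\langle R,H\rangle=E\langle R\xi,H\xi\rangle$. Applying (10) to each vector $H\xi$ gives

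$$|\langle R,H\rangle|\le E\bigg[\|R\xi\|_2\Big(\frac{\|AH\xi\|_2}{\sqrt\mu}+\frac\theta{\sqrt q}\sum_{j\notin S}|H_j\xi|\Big)\bigg].$$

The first term is at most $\|R\|_F\,a$ by the Cauchy–Schwarz inequality.

For the second term, let $x$ be a unit vector and $\xi_1=\langle x,\xi\rangle$. Then $\xi-\xi_1x$ is centered and independent of $\xi_1$. Since $E|\xi_1|=\sqrt{2/\pi}$ and $E|\xi_1|^3=2\sqrt{2/\pi}$,

$$E\big[|\xi_1|\,\|R\xi\|_2^2\big]=\sqrt{2/\pi}\,\big(\|R\|_F^2+\|Rx\|_2^2\big).$$

The Cauchy–Schwarz inequality and (17) give

$$\big(E[|\xi_1|\,\|R\xi\|_2]\big)^2\le E|\xi_1|\cdot E\big[|\xi_1|\,\|R\xi\|_2^2\big]\le(1+\Delta)q.$$

We apply this to the direction of each nonzero row $H_j$, $j\notin S$, and obtain

$$|\langle R,H\rangle|\le\sqrt q\,\big(2a+\theta\sqrt{1+\Delta}\,u\big).$$

Since $\theta\sqrt{1+\Delta}\le1-\Delta/2$, substitution in (18) completes the proof. ∎

**Proposition 5.7.** *Let $\Lambda\subseteq S$ with $|S\setminus\Lambda|\le\pi q/2$. Let $n_0$ be a positive integer with $d+n_0\le q$ and*

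$$\lambda:=\frac{\Delta\,n_0}{800\sqrt{\chi q}}\ge\max\{\Delta^{-1/2},\ \varepsilon\sqrt r\}.\tag{19}$$

*Suppose that*

$$T_2\ge\frac{160\,\alpha\,(r+q\log n)}{\mu\lambda^2},\qquad K\ge8\log\frac1\zeta.$$

*With probability at least $1-\zeta$, the output of Algorithm 2 satisfies $|\Lambda'\setminus S|<n_0$.*

*Proof.* Consider one run at a point $Z=\Theta+H$, with random direction $G$. By (15) and (19), $\|\Xi\|_F\le\sqrt\mu\,\lambda$. Lemma 5.6 then gives

$$\langle EG,H\rangle\ge\mu\Big(a^2-3\lambda a-\lambda^2+\frac{\lambda\Delta}2u\Big).$$

By (11), $\|G\|_*\le\sqrt{\alpha/p(i)}\,\|A_iH-\Xi_i\|_F+\mu\lambda$. Hence $E\|G\|_*^2\le\alpha\mu(4a^2+6\lambda^2)$.

We have $0.8a^2\ge4\lambda a-5\lambda^2$, and $\|H\|_F\le a+2u$ by (10). With $\gamma=1/(10\alpha)$, it follows that

$$E\Big[\langle G,H\rangle-\frac\gamma2\|G\|_*^2\Big]\ge\mu\lambda\Big(a+\frac\Delta2u-6.3\lambda\Big)\ge\mu\lambda\Big(\frac\Delta4\|H\|_F-6.3\lambda\Big).$$

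By (16), $\|\Theta\|_F\le1.05\sqrt r$ and $\|\Theta_{\Lambda^c}\|_{2,1}\le1.05\,\pi q/2$. Thus $\psi_\Lambda(\Theta)\le11(r+q\log n)$. Now (8) with $D=\Theta$ shows that each average has expected distance at most $28\lambda/\Delta$ from $\Theta$.

By Markov's inequality, each average lies within $112\lambda/\Delta$ of $\Theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do, except with probability $e^{-K/8}\le\zeta$. In that case the selected ball has radius at most $224\lambda/\Delta$ and contains one of these averages. Therefore

$$\|\widehat\Theta-\Theta\|_F\le\rho:=336\lambda/\Delta.$$

Suppose that $n_1=|\Lambda'\setminus S|\ge n_0$. The vectors $c$ for which $\Theta c$ vanishes on the $r-n_1$ indices of $\Lambda'\cap S$ form a space of dimension at least $n_1$. By (16),

$$\|\Theta_{S\setminus\Lambda'}\|_F\ge0.95\sqrt{n_0/\chi}.$$

On the other hand, $\Theta$ vanishes on $\Lambda'\setminus S$, so some selected row of $\widehat\Theta$ has length at most $\rho/\sqrt{n_1}$. The same bound then holds for every unselected row. Since $|S\setminus\Lambda'|=d+n_1$,

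$$\|\Theta_{S\setminus\Lambda'}\|_F\le\rho\sqrt{1+d/n_1}+\rho\le2\rho\sqrt{q/n_0}.$$

The two bounds give $0.95\,n_0\le2\rho\sqrt{\chi q}=0.84\,n_0$, a contradiction. ∎

### 5.5. RMStoIHT

We can now state the main result.

**Theorem 5.8 (RMStoIHT).** *Consider the model (9) under Assumption 1, (6) and (14), and let $\zeta\in(0,1/2)$. Run Algorithm 1 as in Proposition 5.5, and continue in one of two ways.*

*(a) If $q\ge\min\{k,\,2(k-r)\}$, run Algorithm 4 with $(\Lambda,q)$.*

*(b) If an integer $n_0$ satisfies (19) and*

$$q\ge\max\Big\{k-r+2n_0,\ \min\Big\{\frac{2k}\pi,\ 1+\Big(1+\frac2\pi\Big)(k-r)\Big\}\Big\},$$

*run Algorithm 2 as in Proposition 5.7, and then Algorithm 4 with $(\Lambda',q-n_0)$.*

*In either case, take $0<\gamma\le1/(6\alpha)$ and $b\ge272\log n/(\beta\gamma)$. With probability at least $1-2\zeta$ over the samples used by Algorithms 1 and 2,*

$$E\|X^t-X^*\|_F\le2^{-t}\|X^*\|_F+\frac{4\sigma_0}\beta+4\sigma_1\sqrt{\frac{3\gamma}\beta}\qquad\text{for all }t\ge0,$$

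*where the expectation is over the samples used by Algorithm 4.*

*Proof.* We work on the event of Proposition 5.5, so $\Lambda\subseteq S$.

In case (a), $|S\setminus\Lambda|\le q$, either because $k\le q$ or by Lemma 5.4. Theorem 5.3 applies with $\kappa\le1/2$.

In case (b), $|S\setminus\Lambda|\le\pi q/2$, either because $k\le\pi q/2$ or by Lemma 5.4. On the event of Proposition 5.7, put $S'=S\cup\Lambda'$, $s'=s-n_0$ and $q'=q-n_0$. Then

$$\Lambda'\subseteq S',\qquad|S'\setminus\Lambda'|\le d+n_0\le q',\qquad\omega q'\le\theta^2s'.$$

Every matrix with at most $s'$ nonzero rows outside $S'$ belongs to $\Sigma$. So Assumption 1 holds for $(S',s')$, and $\sigma_0,\sigma_1$ do not increase. Theorem 5.3 applies to $(S',s',q')$. ∎

**Remark.** At order $3k$, part (a) covers $\chi<5+2\sqrt6$ at every rank, and $\chi\le4k/(k-r)$ for every $r<k$. If $q\ge k$, one may skip the screening and apply Theorem 5.3 with $\Lambda=\emptyset$; then neither (9) nor (14) is needed.

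Without noise, (19) allows $n_0=\lceil800\sqrt{\chi q}\,\Delta^{-3/2}\rceil$. We have not optimized the constants, so part (b) is informative only for large $k$.

The contribution of the individual components to the tolerance tends to zero with $\gamma$. This limit is unavailable in (3), where a small step makes $\kappa>1$.

## 6. Application to Distributed Compressive Sensing

In this section, we express the result through restricted isometry constants. Recall that $\delta_m(A)\le\delta$ means $(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$ for all $m$-sparse $x$.

**Corollary 6.1.** *Fix $\tau\ge2$, $\varrho\in(0,1)$ and*

$$0\le\delta<\sqrt{\frac{\tau-1}{\tau-1+\varphi(\varrho)}}.$$

*There are positive constants $k_0,c,C$, depending only on $\tau,\varrho,\delta$, with the following property. If $k\ge k_0$, $\delta_{\lceil\tau k\rceil}(A)\le\delta$, $r=\lceil\varrho k\rceil$ and $\varepsilon\le c$, then Theorem 5.8(b) applies with suitable parameters.*

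*In particular, let $Y=AX^*$, where $X^*$ is any $k$-row sparse matrix of rank at least $\varrho k$. Outside an event of probability $2\zeta$, the expected relative error is at most $2^{-t}$ after at most*

$$C\,\frac\alpha\mu\,\log n\,\Big(t+\log\frac1\zeta\Big)$$

*sampled blocks.*

*Proof.* Take $\mu=1-\delta$, $\ell=1+\delta$ and $s=\lceil\tau k\rceil-k$. Then $\omega=\max\{1,\delta^2/(1-\delta^2)\}$. Since $\varphi(\varrho)<1$, the hypothesis gives $\omega\varphi(\varrho)<\tau-1$.

Choose $\eta>0$ and $\theta<1$ with $\omega(\varphi(\varrho)+4\eta)\le\theta^2(\tau-1)$. Put $q=\lceil(\varphi(\varrho)+3\eta)k\rceil$ and $n_0=\lceil\eta k\rceil$. For large $k$, both (6) and the lower bound on $q$ in Theorem 5.8(b) hold.

Moreover, $\lambda$ is of order $\sqrt k$. Hence (14) and (19) hold for large $k$ and small $c$. With $\gamma=1/(6\alpha)$ and the smallest admissible values of $T_1,T_2,K,b$, the total $T_1+KT_2+bt$ obeys the stated bound. ∎

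For $\varrho\le1-2/\pi$, the threshold is $\sqrt{(\tau-1)/(\tau-\varrho)}$, compared with $\sqrt{(\tau-1)/\tau}$ in [3]. In this range each unit of rank asymptotically removes one unit of sparsity. The next statement shows that rank alone cannot remove more.

**Proposition 6.2.** *Every noiseless single-vector instance with a nonzero $(k-r+1)$-sparse solution that satisfies Assumption 1 embeds in an MMV instance of sparsity $k$ and rank $r$ with the same $s,\mu,\ell,\alpha$.*

*Proof.* Given blocks $A_i'$ and a solution $x$, put

$$A_i=\begin{pmatrix}\sqrt{\mu p(i)}\,I_{r-1}&0\\0&A_i'\end{pmatrix},\qquad X^*=\begin{pmatrix}I_{r-1}&0\\0&x\end{pmatrix}.$$

Add the first $r-1$ coordinates to $S$. For $h=(h_1,h_2)$, we have $\|A_ih\|_2^2=\mu p(i)\|h_1\|_2^2+\|A_i'h_2\|_2^2$, so the bounds in Assumption 1 are preserved. The data $AX^*$ can be formed from $A'x$, and $x$ can be read off $X^*$. ∎

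Thus an effective sparsity below $k-r+1$ in Theorem 5.8 would also improve (4) for a single vector. This is a reduction, not a computational lower bound.

**Remark.** Some structure beyond Assumption 1, such as the common sensing matrix in (9), is needed for rank to help. Suppose $L\ge k$, and apply an independent uniformly random orthogonal transformation to each row of the variable. This preserves Assumption 1 and almost surely makes the nonzero rows of $X^*$ linearly independent. For general losses, the full rank case therefore contains all the others.

## 7. Conclusions

In this paper, we have made the convergence theory of stochastic hard thresholding depend on the rank of the signal. For least squares, the requirement $\alpha_{3k}/\rho^-_{3k}<4/3$ is replaced by $\omega q<2k$. The effective sparsity $q$ is asymptotically $k-r$ up to relative rank $1-2/\pi$, and within a factor $1+2/\pi$ of $k-r$ beyond it. Whether that factor can be removed is left open.

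The wider range has a computational cost. The screening runs $n$ regressions on each sampled block, the inner iterates are dense, and the curvature bounds must be supplied. We have treated exact projections only and have not tested the algorithms numerically.

## Appendix

### A. Proof of Lemma 2.1

For $1<\nu\le2$, the norm of $L_\nu$ satisfies [2]

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(\nu-1)\|y\|^2.$$

For a standard Gaussian vector $\xi$, the map $X\mapsto X\xi$ embeds $\|\cdot\|_{2,\nu}$ in an $L_\nu$ space isometrically, up to a constant factor. Hence $\frac12\|\cdot\|_{2,\nu}^2$ is $(\nu-1)$-strongly convex with respect to $\|\cdot\|_{2,\nu}$. Also

$$\|H\|_{2,1}\le n^{1-1/\nu}\|H\|_{2,\nu}\le\sqrt8\,\|H\|_{2,\nu}.$$

Adding the strong convexity inequalities for the two terms of $\psi_\Lambda$ proves the first claim.

For the second, let $\Psi(V)=\max_{D\in\mathcal C}\{\langle V,D\rangle-\psi(D)\}$ and $V_l=-\gamma(G_1+\dots+G_l)$. As the conjugate of a $1$-strongly convex function, $\Psi$ is $1$-smooth in the dual norm. Moreover, $\Psi(0)=0$ and $\nabla\Psi(V_{l-1})=D_l$. Thus

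$$\langle V_b,D\rangle-\psi(D)\le\Psi(V_b)\le\sum_{l=1}^b\Big(-\gamma\langle G_l,D_l\rangle+\frac{\gamma^2}2\|G_l\|_*^2\Big),$$

which is (8). ∎

### B. Proof of Lemma 5.1

If $v=0$, take $\Omega_0=\Omega$. Otherwise let $\eta=\|H_{\Omega^c}\|_{2,1}/s'$, $\Omega_0=\Omega\cup\{j:\|H_j\|_2>\eta\}$ and $m=|\Omega_0\setminus\Omega|$.

The numbers $\|H_j\|_2/\eta$, $j\notin\Omega_0$, lie in $[0,1]$ and sum to at most the integer $s'-m$. The polytope defined by these constraints has $0/1$ vertices. Write this vector as the mean of a random vertex, and multiply each coordinate of the vertex by $\eta\operatorname{sgn}H_j$. We obtain a random matrix $V$, supported outside $\Omega_0$, with

$$EV=H_{\Omega_0^c},\qquad\|V\|_F\le v,$$

and with at most $s'-m$ nonzero rows. Put $H_0=H_{\Omega_0}$. Every linear combination of $H_0$ and $V$ lies in $\Sigma$. Part (i) follows from $\Phi(H)\le E\,\Phi(H_0+V)$.

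For (ii), assume $H_0\ne0$, and let $\rho=\langle QH_0,H_0\rangle/\|H_0\|_F^2\in[\mu,\ell]$. For a nonzero realization of $V$, let $C$ be the $2\times2$ matrix of the form of $Q$ in the orthonormal basis $H_0/\|H_0\|_F$, $V/\|V\|_F$. Its eigenvalues lie in $[\mu,\ell]$, so $(C-\mu I)(\ell I-C)$ is positive semidefinite. The first diagonal entry of this product gives

$$C_{12}^2\le(\rho-\mu)(\ell-\rho)\le\frac{(\ell-\mu)^2}{4\mu\ell}\rho^2\le\omega\rho^2.$$

Taking expectations over $V$, we get

$$\langle QH,H_0\rangle\ge\rho\,\|H_0\|_F\big(\|H_0\|_F-\sqrt\omega\,v\big).$$

Since $Q$ is positive semidefinite, the left side is at most $\sqrt{\rho\,\langle QH,H\rangle}\,\|H_0\|_F$. Dividing by $\rho\|H_0\|_F$ and using $\rho\ge\mu$ proves (ii). ∎

## References

[1] K. Axiotis and M. Sviridenko, Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime, arXiv:2204.08274.

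[2] K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994).

[3] T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory* 60 (2014).

[4] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, *Comm. Pure Appl. Math.* 63 (2010).

[5] M. E. Davies and Y. C. Eldar, Rank awareness in joint sparse recovery, *IEEE Trans. Inf. Theory* 58 (2012).

[6] Y. C. Eldar and H. Rauhut, Average case analysis of multichannel sparse recovery using convex relaxation, *IEEE Trans. Inf. Theory* 56 (2010).

[7] E. Elhamifar and R. Vidal, Sparse subspace clustering: Algorithm, theory, and applications, *IEEE Trans. Pattern Anal. Mach. Intell.* 35 (2013).

[8] P. Feng and Y. Bresler, Spectrum-blind minimum-rate sampling and reconstruction of multiband signals, *Proc. ICASSP*, 1996.

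[9] S. Ilandarideva, Y. Bekri, A. Juditsky and V. Perchet, Stochastic mirror descent for large-scale sparse recovery, arXiv:2210.12882.

[10] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, arXiv:1410.5137.

[11] A. Juditsky, A. Kulunchakov and H. Tsyntseus, Sparse recovery by reduced variance stochastic approximation, arXiv:2006.06365.

[12] J. Kim, J. Wang, L. T. Nguyen and B. Shim, Joint sparse recovery using signal space matching pursuit, arXiv:1912.12804.

[13] J. M. Kim, O. K. Lee and J. C. Ye, Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing, *IEEE Trans. Inf. Theory* 58 (2012).

[14] K. Lee, Y. Bresler and M. Junge, Subspace methods for joint sparse recovery, *IEEE Trans. Inf. Theory* 58 (2012).

[15] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

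[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] Y. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.* 120 (2009).

[18] N. Nguyen, D. Needell and T. Woolf, Linear convergence of stochastic iterative greedy algorithms with sparse constraints, *IEEE Trans. Inf. Theory* 63 (2017).

[19] A. Petrosyan, K. Pieper and H. Tran, Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: Algorithm and analysis, arXiv:2311.12282.

[20] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* 49 (2012).

[21] J. Qin, S. Li, D. Needell, A. Ma, R. Grotheer, C. Huang and N. Durgin, Stochastic greedy algorithms for multiple measurement vectors, arXiv:1711.01521.

[22] J. Shen and P. Li, A tight bound of hard thresholding, *J. Mach. Learn. Res.* 18 (2018).

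[23] N. Vaswani and W. Lu, Modified-CS: Modifying compressive sensing for problems with partially known support, *IEEE Trans. Signal Process.* 58 (2010).

[24] J. C. Ye, J. M. Kim and Y. Bresler, Improving M-SBL for joint sparse recovery using a subspace penalty, arXiv:1503.06679.

[25] R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018.
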